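# Tight odd cuts and the integrality gap of the mixed postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which strongly connected mixed graphs the standard linear programming relaxation of the mixed postman problem is nearly exact. Call a cut tight if some feasible solution of the relaxation uses each of its edges and arcs exactly once, and let $\kappa$ be the smallest size of a tight odd cut. We prove that the relaxation is integral if and only if there is no such cut, and that deciding this is coNP-complete. Otherwise its integrality gap, taken over all nonnegative costs, lies between $1+1/\kappa$ and $1+O(\log(2\kappa)/\kappa)$. If all odd cuts have size at least $k$, the gap is at most $1+4/(k+2)$, and for odd $k$ it can be as large as $1+2/(k+1)$. The upper bounds use known theorems on circular flows.

*2020 Mathematics Subject Classification:* 05C21, 05C45, 90C35, 90C57.

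*Keywords and phrases:* circular flow, integrality gap, linear programming relaxation, mixed graph, odd cut, postman problem.

## 1 Introduction

A postman tour of a mixed graph is a closed walk that uses every edge and every arc, and respects the directions of the arcs. Edmonds and Johnson [3] showed how to find a cheapest tour in polynomial time when the graph is undirected, directed, or *even*, that is, when all total degrees are even. The general problem is NP-hard [11]. The best published approximation ratio that we know is $3/2$, due to Raghavachari and Veerasamy [12].

The problem has a natural linear programming relaxation, whose polyhedron is half-integral [6, 13, 15]. Zaragoza Martínez [16] proved that it is equivalent to a second well-known relaxation, gave a new proof that it is integral for even graphs, and asked for a characterization of its integrality. Half-integrality bounds its integrality gap by $2$. For an undirected graph whose smallest odd cut has size $k$, the polyhedral results of [3] give a gap of exactly $1+1/k$. That argument fails in the presence of arcs, since repeating a cheap arc may force an expensive return path.

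We study a question that seems not to have been asked: *for which mixed graphs is the gap close to $1$?* The answer depends on one parameter, the smallest size $\kappa$ of an odd cut that can be tight in the relaxation. We show that the polyhedron is integral exactly when there is no such cut (Theorem 4.1.1), which answers the question of [16], and that recognizing this is coNP-complete (Theorem 4.1.2). We then prove that the worst gap among mixed graphs whose smallest odd cut has size $k$ is $1+\Theta(1/k)$ (Theorems 4.2.2 and 4.2.3). Our main result is that every strongly connected mixed graph $M$ with $3\le\kappa<\infty$ satisfies

$$1+\frac1\kappa\ \le\ \operatorname{gap}(M)\ \le\ \Big(1+\frac2\kappa\Big)^{\lceil\log_2\kappa\rceil}$$

(Theorem 4.3.2). Thus the gap tends to $1$ if and only if $\kappa$ tends to infinity. We do not know whether the logarithm is necessary. Finally, using a recent preprint on thin trees [9], we find tours within a factor $1+O(\log(2\kappa)/\kappa)$ of the relaxation in polynomial time (Theorem 4.4.3). This ratio is below $3/2$ once $\kappa$ exceeds an absolute constant.

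Our upper bounds rest on the existence of circular flows in graphs without small odd cuts [5, 7, 8]. The closest earlier method is that of Chandrasekaran, Liu and Ravi [1] for minimum cost nowhere-zero flows. They add a nowhere-zero $6$-flow to a multiple of a flow obtained from a half-integral solution, and they also optimize within the class of a $6$-flow modulo $6$. We round a slightly enlarged solution into such a class, and repeat a damped form of this step.

## 2 Preliminaries

Throughout, $M=(V,E,A)$ is a strongly connected mixed graph with at least two vertices, edge set $E$ and arc set $A$. The members of $L=E\cup A$ are its *links*. Parallel links are allowed, and loops are not. For $S\subseteq V$, the *cut* $\delta(S)$ is the set of links with exactly one end in $S$. A cut is *odd* if its size is odd. We write $k(M)$ for the smallest size of an odd cut, with $k(M)=\infty$ if $M$ is even.

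For $B\subseteq L$, the undirected graph $M/B$ is obtained by forgetting directions, shrinking each component of $(V,B)$ to a vertex, and deleting loops. Its cuts are the cuts of $M$ that are disjoint from $B$.

Give each edge a reference direction. For $u\in\mathbb R^L$, let $\partial u(S)$ be the sum of $u$ over the links leaving $S$ minus its sum over the links entering $S$. We call $u$ a *circulation* if $\partial u(v)=0$ for all $v\in V$; negative entries are allowed. For an integer circulation $f$ and a cut $C$,

$$\sum_{e\in C}|f_e|\equiv0\pmod 2. \tag{1}$$

If $T$ is a tree of links and $\partial u(V(T))=0$, we can change $u$ on $T$, working from the leaves, so that $\partial u$ vanishes at every vertex of $T$. We call this *balancing along $T$*. If all the values $\partial u(v)$ are even integers, so are the changes.

We use standard facts about flows, for which see [14]. By total unimodularity, every circulation $u$ is a convex combination of at most $|L|+1$ integer circulations lying between $\lfloor u\rfloor$ and $\lceil u\rceil$. For rational $u$, such a combination can be found in polynomial time. We regard it as a random integer circulation $R(u)$, so that

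$$R(u)_e\in\{\lfloor u_e\rfloor,\lceil u_e\rceil\}\ \text{ for all } e\in L,\qquad \mathbb E\,R(u)=u. \tag{2}$$

When $u$ is itself random, (2) holds conditionally on $u$. All our random variables take finitely many values.

## 3 Relaxation, cuts and flows

### 3.1 Formulation

Let $\vec M$ be the directed graph in which each edge $e$ is replaced by an arc $e^+$ in the reference direction and an opposite arc $e^-$. For a vector $x$ on the arcs of $\vec M$ and $e\in E$, write $x_e=x_{e^+}+x_{e^-}$. Let $\mathcal K$ be the cone of nonnegative vectors on the arcs of $\vec M$ that conserve flow at every vertex. The relaxation is

$$\mathcal Q(M)=\{x\in\mathcal K:\ x_e\ge1\text{ for all }e\in L\}. \tag{3}$$

Its integer points are the incidence vectors of postman tours, and their convex hull is $\mathcal P(M)$. In [16] these polyhedra are called $\mathcal Q^1_{MPT}(M)$ and $\mathcal P^1_{MPT}(M)$.

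For $c\in\mathbb Q_+^L$, let $c(x)=\sum_{e\in L}c_ex_e$, and let $\mathrm{LP}(M,c)$ and $\mathrm{OPT}(M,c)$ be its minima over $\mathcal Q(M)$ and $\mathcal P(M)$. The *integrality gap* $\operatorname{gap}(M)$ is the least $\gamma\ge1$ such that $\mathrm{OPT}(M,c)\le\gamma\,\mathrm{LP}(M,c)$ for all $c$. By [16, Theorem 4.1.1], the second relaxation studied there has the same gap. We prove our upper bounds in the stronger form $\gamma\,\mathcal Q(M)\subseteq\mathcal P(M)$, which also covers nonnegative costs that depend on the direction of traversal.

An integer circulation $f$ is *admissible* if $f_a\ge1$ for all $a\in A$. For such an $f$, put

$$Z(f)=\{e\in E:f_e=0\},\qquad B(f)=\{e\in L:|f_e|\ge2\}.$$

We define two points $q(f)$ and $p(f)$ of $\mathcal Q(M)$. Both use each link $e\notin Z(f)$ exactly $|f_e|$ times, in the direction given by the sign of $f_e$. For $e\in Z(f)$, both $e^+$ and $e^-$ receive the value $\frac12$ in $q(f)$ and the value $1$ in $p(f)$. Thus $p(f)$ is a postman tour.

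An extreme point $x$ can use an edge $e$ in both directions only if $x_e=1$, since otherwise we could raise or lower both values together. So the half-integrality theorem takes the following form.

**Theorem 3.1.1 (Kappauf and Koehler [6], Ralphs [13], Win [15]; see [16, Theorem 4.2.1])** *Every extreme point of $\mathcal Q(M)$ equals $q(f)$ for some admissible $f$.*

**Lemma 3.1.2** *Let $\gamma\ge1$. Suppose that for every admissible $f$ there is a random admissible $f'$ with $\mathbb E\,p(f')\le\gamma\,q(f)$. Then $\gamma\,\mathcal Q(M)\subseteq\mathcal P(M)$.*

*Proof:* The cone $\mathcal K$ is generated by the directed cycles of $\vec M$, and any of them can be added to a tour any number of times. Hence $\mathcal P(M)+\mathcal K=\mathcal P(M)$. The vector $\gamma q(f)-\mathbb E\,p(f')$ is nonnegative and conserves flow, so $\gamma q(f)\in\mathcal P(M)$. By Theorem 3.1.1, every point of $\mathcal Q(M)$ is a convex combination of points $q(f)$ plus an element of $\mathcal K$. □

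Taking $f'=f$ gives the known bound $2\,\mathcal Q(M)\subseteq\mathcal P(M)$.

### 3.2 Tight cuts

A cut $C$ is *tight* if there is an $x\in\mathcal Q(M)$ with $x_e=1$ for all $e\in C$. Let $\kappa(M)$ be the smallest size of a tight odd cut, with $\kappa(M)=\infty$ if there is none.

Equivalently, $C$ is tight if and only if there is a real circulation $u$ with

$$u_a\ge1\ \text{ for all }a\in A,\qquad |u_e|\le1\ \text{ for all }e\in C. \tag{4}$$

Indeed, let $u$ and $x$ agree on $A$. Given $x$, set $u_e=x_{e^+}-x_{e^-}$. Given $u$, set $x_{e^\pm}=\frac12(\max\{1,|u_e|\}\pm u_e)$. Hence one flow computation decides whether a given cut is tight.

Hoffman's circulation theorem turns (4) into a counting condition. Whenever $C$ contains all edges of $\delta(X)$ and all arcs entering a set $X\subseteq V$, the number of these links must be at least the number of arcs leaving $X$.

Clearly $\kappa(M)\ge k(M)$. Equality holds for undirected graphs, where every cut is tight. At the other extreme, $\kappa(M)=\infty$ for every directed graph, since a tight cut then has equally many arcs in both directions. We will use the following observation, witnessed by $x=q(f)$:

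$$\text{if } f \text{ is admissible, every cut disjoint from } B(f) \text{ is tight.} \tag{5}$$

### 3.3 Circular flows

A circulation $h$ is *$\epsilon$-odd on* a set of links if each of its values on that set is within $\epsilon$ of an odd integer. It is *$\epsilon$-odd* if this holds on all links.

For $r\ge2$, a *circular $r$-flow* of a connected graph, in its modular form, is a vector $\varphi$ with entries in $[1,r-1]$ and $\partial\varphi(v)\equiv0\pmod r$ for all $v$. Its existence does not depend on the directions of the links. Multiplying $\varphi$ by $2/r$ and balancing along a spanning tree gives a $(1-2/r)$-odd circulation.

The next theorem is the case of ordinary graphs in [8, Theorem 1]. It builds on work of Jafari [5], which in turn uses a lemma of Alon, Bucić and Davies.

**Theorem 3.3.1 (Naserasr [8])** *Let $k\ge3$ be an integer. A connected graph whose odd cuts all have size at least $k$ has a circular $r$-flow for some $r<2k/(k-2)$. Hence it has a $(2/k)$-odd circulation.*

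The papers [5, 8] are recent preprints. The earlier theorem of Lovász, Thomassen, Wu and Zhang [7] gives a circular $(2+1/s)$-flow for every positive integer $s$ with $k\ge6s+1$. Using it instead would change only the constants in our bounds.

## 4 Integrality gaps

We first determine when the gap equals $1$. We then bound it in terms of $k(M)$, and refine the argument to obtain a bound in terms of $\kappa(M)$.

### 4.1 Integrality

The proof below uses the same cycle argument as the proofs in [16, Section 4.2].

**Theorem 4.1.1** *The following are equivalent:*

1. *$\mathcal Q(M)$ is integral;*
2. *$\operatorname{gap}(M)=1$;*
3. *$M$ has no tight odd cut.*

*If they fail, then $\operatorname{gap}(M)\ge1+1/\kappa(M)$.*

*Proof:* Clearly 1 implies 2. Let $C$ be a tight odd cut, and let $c$ be $1$ on $C$ and $0$ elsewhere. Then $\mathrm{LP}(M,c)=|C|$. A tour crosses $C$ an even number of times, so $\mathrm{OPT}(M,c)\ge|C|+1$. This proves the last assertion, and shows that 2 implies 3.

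Now let $q(f)$ be a nonintegral extreme point, and choose $e\in Z(f)$. Put $N=Z(f)\cup B(f)$. Suppose that $N$ contains a cycle, ignoring directions, and let $d$ be a unit circulation around it. Then $f+d$ and $f-d$ are admissible, and on $B(f)$ they are nonzero and have the signs of $f$. It follows that

$$q(f)=\tfrac12q(f+d)+\tfrac12q(f-d),$$

which contradicts extremality. So $N$ is a forest.

Let $S$ be the vertex set of the component of $(V,N\setminus\{e\})$ containing one end of $e$. Then $\delta(S)\cap N=\{e\}$, so $\delta(S)$ is tight by (5). We have $f_e=0$, and $|f|=1$ on the other links of $\delta(S)$. By (1), this cut is odd. Hence 3 implies 1. □

This characterization cannot be tested in polynomial time unless P = NP.

**Theorem 4.1.2** *Deciding whether $\mathcal Q(M)$ is integral is coNP-complete. This remains true if $M$ has exactly two vertices of odd degree and all its arcs are parallel.*

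*Proof:* A tight odd cut certifies nonintegrality, and can be checked through (4). For hardness we use the maximum cut problem [4]: given a simple graph $G$ on $n$ vertices and an integer $1\le b\le|E(G)|$, it is NP-complete to decide whether $G$ has a cut of size at least $b$.

Add two vertices $s,t$ to $G$, and join each of them by an edge to every vertex of $G$. Replace every edge, old or new, by two parallel edges. Finally, add $m=2(n+b)-1$ arcs from $s$ to $t$. The resulting mixed graph $M$ is strongly connected, and only $s$ and $t$ have odd degree. Its odd cuts are therefore the cuts $\delta(S)$ with $S=X\cup\{s\}$ and $X\subseteq V(G)$. Such a cut consists of $m$ arcs leaving $S$ and $d=2(n+|\delta_G(X)|)$ edges.

If this cut is tight, then (4) forces $d\ge m$. Conversely, suppose that $d\ge m$. Send one unit along each arc, and $m/d$ units towards $S$ along each edge of the cut. Then balance along the stars of edges joining $s$ to $X$ and $t$ to $V(G)\setminus X$. The result satisfies (4).

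Since $d\ge m$ is equivalent to $|\delta_G(X)|\ge b$, Theorem 4.1.1 shows that $\mathcal Q(M)$ is nonintegral exactly when $G$ has a cut of size at least $b$. □

### 4.2 Large odd cuts

The tour $p(f)$ exceeds $q(f)$ only on $Z(f)$. To move these edges away from zero, we round a multiple of $f$ to a circulation that is congruent modulo $2$ to an $\epsilon$-odd one.

Reversing the reference direction of an edge exchanges $e^+$ and $e^-$ and negates the value of each circulation on $e$. So, when working with one admissible $f$, we may assume that $f\ge0$.

**Lemma 4.2.1** *Let $f\ge0$ be admissible, let $0\le\epsilon<1$, and let $h$ be a circulation that is $\epsilon$-odd on $L'\subseteq L$. There is a random circulation $g$ with $\mathbb E\,g=(1+\epsilon)f$ such that:*

*(a) $g_e\ge(1+\epsilon)f_e-2$ for all $e\in L$;*

*(b) if $e\in L'$ and $f_e\ge1$, then $g_e\ge1-\epsilon$;*

*(c) if $e\in L'$ and $f_e=0$, then $1-\epsilon\le|g_e|\le1+\epsilon$ and $\mathbb E|g_e|\ge1-\epsilon^2$.*

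*Proof:* Define

$$g=h+2R\Big(\frac{(1+\epsilon)f-h}{2}\Big). \tag{6}$$

By (2), $\mathbb E\,g=(1+\epsilon)f$. Moreover, $g_e$ is either the largest element of $h_e+2\mathbb Z$ that is at most $(1+\epsilon)f_e$, or the smallest that is at least $(1+\epsilon)f_e$. This gives (a).

If $e\in L'$, then $h_e+2\mathbb Z$ contains a number $1+\eta$ with $|\eta|\le\epsilon$. If $f_e\ge1$, this number is at most $(1+\epsilon)f_e$, so $g_e\ge1+\eta$, and (b) follows.

If $f_e=0$, the possible values of $g_e$ are $1+\eta$ and $-(1-\eta)$. Since the mean is zero, their probabilities are $(1-\eta)/2$ and $(1+\eta)/2$. Thus $\mathbb E|g_e|=1-\eta^2$, which proves (c). □

**Theorem 4.2.2** *If $M$ has an $\epsilon$-odd circulation with $0\le\epsilon<1$, then*

$$\Big(1+\frac{2\epsilon}{1+\epsilon}\Big)\mathcal Q(M)\subseteq\mathcal P(M). \tag{7}$$

*In particular, $\operatorname{gap}(M)\le2-1/(r-1)$ if the underlying graph has a circular $r$-flow, and $\operatorname{gap}(M)\le1+4/(k+2)$ if every odd cut has size at least $k$.*

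*Proof:* Let $f\ge0$ be admissible. Take $g$ from Lemma 4.2.1 with $L'=L$, and put $f'=R(g+\epsilon f)$. Then $\mathbb E f'=(1+2\epsilon)f$.

If $f_e\ge1$, then $g_e+\epsilon f_e\ge1$ by (b), and so $f'_e\ge1$. Thus $f'$ is admissible, and $\mathbb E\,p(f')=(1+2\epsilon)q(f)$ on the links outside $Z(f)$.

If $f_e=0$, then $|f'_e|\le2$ by (c). The tour $p(f')$ therefore uses $e$ exactly $\lambda(f'_e)$ times, where $\lambda(z)=1+\big||z|-1\big|$. The function $\lambda$ is affine between consecutive integers, so

$$\mathbb E\,\lambda(f'_e)=\mathbb E\,\lambda(g_e)\le1+\epsilon.$$

Since $\mathbb E f'_e=0$, the two directions of $e$ have the same expected value. Hence $\mathbb E\,p(f')\le(1+\epsilon)q(f)$ on the edges of $Z(f)$.

Now let $f''$ be $f'$ with probability $\theta=1/(1+\epsilon)$, and $f$ otherwise. Outside $Z(f)$ the factor relative to $q(f)$ becomes $1+2\epsilon\theta$. On $Z(f)$ it is at most

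$$\theta(1+\epsilon)+2(1-\theta)=1+2\epsilon\theta.$$

Lemma 3.1.2 gives (7).

For the last assertions take $\epsilon=1-2/r$ and, by Theorem 3.3.1, $\epsilon=2/k$. If $k\le2$, the bound follows from $\operatorname{gap}(M)\le2$. □

The case $\epsilon=0$ is the integrality theorem for even graphs. Theorems 4.1.1 and 4.2.2 also show that, for each connected graph whose smallest odd cut has size $k$, the worst gap over its strongly connected partial orientations lies between $1+1/k$ and $1+4/(k+2)$.

The undirected bound $1+1/k$ does not extend to mixed graphs. Our example uses a configuration on four vertices that is familiar from the zigzag inequalities [2].

**Theorem 4.2.3** *For every odd $k\ge1$ there is a strongly connected mixed graph $M$ with $k(M)=k$ and $\operatorname{gap}(M)\ge1+2/(k+1)$.*

*Proof:* For $k=1$ take a single edge. Otherwise let $k=2m+1$, and take vertices $v_0,v_1,v_2,v_3$, with indices modulo $4$. Join $v_i$ to $v_{i+1}$ by $m$ parallel arcs of cost $1$, and add edges $v_0v_2$ and $v_1v_3$ of cost $2$. All degrees equal $k$, so the odd cuts are the four vertex cuts. Every link can have value $1$ in the relaxation, so $\mathrm{LP}(M,c)=4m+4$.

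Consider a tour. Suppose it makes $m+y_i$ traversals of the arcs from $v_i$ to $v_{i+1}$, where $y_i\ge0$. Let $\alpha$ be its net flow on the edge from $v_2$ to $v_0$, and let $\beta$ be its net flow on the edge from $v_3$ to $v_1$. Conservation gives

$$y_0=y_3+\alpha,\qquad y_1=y_3+\alpha+\beta,\qquad y_2=y_3+\beta. \tag{8}$$

The smallest $y_i$ is $y_3+\min\{\alpha,0\}+\min\{\beta,0\}$. Since it is nonnegative,

$$y_0+y_1+y_2+y_3=4y_3+2\alpha+2\beta\ge2|\alpha|+2|\beta|.$$

So each edge with nonzero net flow accounts for an extra cost of at least $2$ on the arcs. An edge with zero net flow is traversed at least twice, which also costs at least $2$ extra. Hence $\mathrm{OPT}(M,c)\ge4m+8$, and the ratio is at least $1+1/(m+1)$. □

This example also shows that the coefficient $2$ in (7) is best possible as $\epsilon\to0$. Put one unit on each edge, and give the four bundles of arcs the totals in (8) with $\alpha=\beta=1$ and $y_3=\frac12$. Each total is within $\frac12$ of a sum of $m$ odd integers. Spreading the difference equally over the bundle gives a $\frac1{2m}$-odd circulation. For this circulation the factor in (7) is $1+2/k$.

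### 4.3 Near-integrality

When only $\kappa(M)$ is large, (5) supplies a circulation that is nearly odd outside $B(f)$, but we have no control over it on $B(f)$. The rounding (6) may then lower an arc from $2$ to less than $1$. We therefore move only halfway towards $g$, which gives a direction to about half of $Z(f)$. Since (5) holds for every admissible circulation, we can repeat this step.

**Lemma 4.3.1** *Let $f$ be admissible, let $0\le\epsilon<1$, and suppose that $M/B(f)$ has an $\epsilon$-odd circulation. Put $\rho=(1+\epsilon^2)/2$. Then there is a random admissible $f'$ with $Z(f')\subseteq Z(f)$ such that*

$$\mathbb E\,q(f')\le(1+\epsilon)\,q(f),\qquad \Pr[e\in Z(f')]\le\rho\ \text{ for all }e\in Z(f). \tag{9}$$

*Proof:* Assume $f\ge0$. Copy the given circulation to the corresponding links of $M$, and give the value $1$ to all other links. The net outflow from each component of $(V,B(f))$ is zero, so we can balance along a spanning tree of each component. This gives a circulation $h$ of $M$ that is $\epsilon$-odd on $L'=L\setminus B(f)$. Take $g$ from Lemma 4.2.1, and define

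$$u=\tfrac12\big(g+(1+\epsilon)f\big),\qquad f'=R(u). \tag{10}$$

Then $\mathbb E f'=(1+\epsilon)f$.

If $f_e=1$, then $u_e\ge1$ by (b). If $f_e\ge2$, then $u_e\ge(1+\epsilon)f_e-1\ge1$ by (a). In both cases $f'_e\ge1$. Therefore $f'$ is admissible, $Z(f')\subseteq Z(f)$, and $\mathbb E\,q(f')=(1+\epsilon)q(f)$ outside $Z(f)$.

If $f_e=0$, then $|u_e|=|g_e|/2<1$ by (c), so $f'_e\in\{-1,0,1\}$. The values of $q(f')$ on $e^+$ and $e^-$ are then $(1+f'_e)/2$ and $(1-f'_e)/2$, and both have mean $\frac12$. Finally,

$$\Pr[f'_e\ne0]=\mathbb E|u_e|=\tfrac12\,\mathbb E|g_e|\ge\tfrac12(1-\epsilon^2)=1-\rho.$$

This proves (9). □

**Theorem 4.3.2** *Let $\kappa=\kappa(M)$ satisfy $3\le\kappa<\infty$, and put $\gamma=(1+2/\kappa)^{\lceil\log_2\kappa\rceil}$. Then $\gamma\,\mathcal Q(M)\subseteq\mathcal P(M)$, and*

$$1+\frac1\kappa\le\operatorname{gap}(M)\le\gamma.$$

*Proof:* The lower bound is part of Theorem 4.1.1. For the upper bound, put

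$$\epsilon=2/\kappa,\qquad \rho=(1+\epsilon^2)/2,\qquad t=\lceil\log_2(1/\epsilon)\rceil=\lceil\log_2\kappa\rceil-1.$$

For every admissible $f$, the odd cuts of $M/B(f)$ are tight odd cuts of $M$ by (5), so they have size at least $\kappa$. By Theorem 3.3.1, the hypothesis of Lemma 4.3.1 holds for every admissible $f$.

Start from an admissible $f^0$, and obtain $f^{i+1}$ from $f^i$ by that lemma, for $0\le i<t$. Conditioning on each step in turn gives $Z(f^t)\subseteq Z(f^0)$ and

$$\mathbb E\,q(f^t)\le(1+\epsilon)^tq(f^0),\qquad \Pr[e\in Z(f^t)]\le\rho^t\ \text{ for all }e\in Z(f^0).$$

The vector $p(f^t)-q(f^t)$ equals $\frac12$ on both copies of each edge of $Z(f^t)$, and is zero elsewhere. On these copies $q(f^0)$ also equals $\frac12$. Hence

$$\mathbb E\,p(f^t)\le\big((1+\epsilon)^t+\rho^t\big)\,q(f^0).$$

Since $2^{-t}\le\epsilon$, we have

$$(1+\epsilon)^t+\rho^t\le(1+\epsilon)^t+\epsilon(1+\epsilon^2)^t\le(1+\epsilon)^{t+1}. \tag{11}$$

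The right-hand side is $\gamma$, and Lemma 3.1.2 completes the proof. □

As $\kappa\to\infty$ we have $\gamma=1+(2+o(1))(\log_2\kappa)/\kappa$. In the two remaining cases, Theorem 4.1.1 and the bound $\operatorname{gap}(M)\le2$ show that the gap is $2$ if $\kappa=1$, and $1$ if $\kappa=\infty$. This answers our question.

**Corollary 4.3.3** *A sequence $M_1,M_2,\dots$ of strongly connected mixed graphs satisfies $\operatorname{gap}(M_n)\to1$ if and only if $\kappa(M_n)\to\infty$.*

### 4.4 Approximation

Theorem 3.3.1 is an existence statement. To find tours in polynomial time, we replace it by the following result from a recent preprint, at the price of larger constants. Nothing outside this subsection depends on it.

**Theorem 4.4.1 (OpenAI [9])** *There are a positive integer $\tau$ and a deterministic polynomial-time algorithm that, given a loopless $j$-edge-connected multigraph, finds a spanning tree containing at most a fraction $\tau/j$ of the edges of each cut.*

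We also need a case of Zhang's splitting lemma [17]. Suppose that all odd cuts of a loopless graph have size at least $k$, and that $v$ has positive even degree. Then some two edges $uv$ and $vw$ can be replaced by an edge $uw$ so that all odd cuts still have size at least $k$. Such a pair can be found by trying all pairs, since a smallest odd cut can be computed in polynomial time [10]. The reduction by splitting and contraction in the next proof follows [8, Section 4].

**Lemma 4.4.2** *Given an integer $k\ge1$ and a graph $G$ whose odd cuts all have size at least $k$, we can find a $(2\tau/k)$-odd circulation of $G$ in polynomial time.*

*Proof:* Put $\epsilon=2\tau/k$. Give each loop the value $1$, and delete loops and isolated vertices. If nothing remains, we are done. If some vertex has even degree, split a pair of edges as above, solve the smaller instance, and send the value of $uw$ along $uv$ and $vw$.

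Otherwise all $n$ vertices have odd degree, so $G$ has at least $kn/2$ edges. Let $j=\lceil k/2\rceil$. Starting with the whole vertex set, repeatedly divide a part along a cut of its induced subgraph that has fewer than $j$ edges. If this ended with single vertices, $G$ would have at most $(j-1)(n-1)<kn/2$ edges. So we find a $j$-edge-connected induced subgraph $H$ with at least two vertices. Let $T$ be the spanning tree of $H$ given by Theorem 4.4.1.

The odd cuts of $G/E(H)$ have size at least $k$, so we can find an $\epsilon$-odd circulation there recursively. Give the edges of $H$ the value $1$ and balance along $T$. This gives a circulation $h$ of $G$ that is $\epsilon$-odd outside $T$.

Choose a vector $d$ supported on $T$, with $|d_e|\le1$, such that $h-d$ is an odd integer on every edge of $H$. For all $S\subseteq V(H)$,

$$|\partial d(S)|\le|T\cap\delta_H(S)|\le\epsilon\,|\delta_H(S)|.$$

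By the max-flow min-cut theorem, we can find $d'$ supported on $E(H)$ with $\partial d'=\partial d$ and $|d'_e|\le\epsilon$. Then $h-d+d'$ is an $\epsilon$-odd circulation.

Each case makes one recursive call, on a graph with fewer edges. By integrality of flows, all values can be kept in $\frac1k\mathbb Z$. Each step increases their largest absolute value by a factor $O(|E(G)|)$, so their encoding lengths remain polynomial. □

**Theorem 4.4.3** *There are an absolute constant $K$ and a deterministic polynomial-time algorithm that, given only $M$ and $c\in\mathbb Q_+^L$, finds a postman tour of cost at most*

$$\Big(1+K\min\Big\{\frac1{k(M)},\ \frac{\log_2(2\kappa(M))}{\kappa(M)}\Big\}\Big)\,\mathrm{LP}(M,c).$$

*A fraction with infinite denominator is read as $0$.*

*Proof:* Compute an optimal extreme point $q(f^0)$. We list polynomially many tours and return the cheapest. The first is $p(f^0)$. It costs at most $2\,\mathrm{LP}(M,c)$, and exactly $\mathrm{LP}(M,c)$ if $\kappa(M)=\infty$. By choosing $K$ large, it therefore suffices to achieve each of the two bounds when its parameter is finite and larger than a suitable constant.

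If $2\tau<k(M)<\infty$, apply Lemma 4.4.2 to the underlying graph of $M$, and list all outcomes of the construction in the proof of Theorem 4.2.2. There are $O(|L|^2)$ of them, and one costs at most $(1+4\tau/k(M))\,\mathrm{LP}(M,c)$.

Since $\kappa(M)$ is unknown, we next make one trial for each integer $j$ with $2\tau<j\le|L|$. Put $\epsilon=2\tau/j$, $\rho=(1+\epsilon^2)/2$ and $t=\lceil\log_2(1/\epsilon)\rceil$. For admissible $f$ and $0\le i\le t$, define

$$\Phi_i(f)=(1+\epsilon)^{t-i}\,c(q(f))+\rho^{t-i}\sum_{e\in Z(f)}c_e. \tag{12}$$

Given $f^i$ with $i<t$, abandon the trial if $M/B(f^i)$ has an odd cut of size less than $j$. Otherwise use Lemma 4.4.2 to list the $O(|L|^2)$ outcomes of Lemma 4.3.1. By (9), one of them, which we call $f^{i+1}$, satisfies $\Phi_{i+1}(f^{i+1})\le\Phi_i(f^i)$. The numbers keep polynomial length, because $|f^{i+1}_e|\le2|f^i_e|+2$.

A completed trial adds $p(f^t)$ to the list. By (11),

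$$c(p(f^t))=\Phi_t(f^t)\le\Phi_0(f^0)\le(1+\epsilon)^{t+1}\,\mathrm{LP}(M,c).$$

By (5), the trial with $j=\kappa(M)$ is never abandoned. For large $j$, its factor is $1+O((\log j)/j)$. □

## 5 Open problems

The two bounds in Theorem 4.3.2 determine $\operatorname{gap}(M)-1$ only up to a logarithmic factor. We do not know whether $\operatorname{gap}(M)=1+O(1/\kappa(M))$ always holds. By Theorem 4.2.2, it holds whenever $\kappa(M)=O(k(M))$.

It also remains to find the worst gap among mixed graphs whose smallest odd cut has size $k$. We have placed it between $1+2/(k+1)$ and $1+4/(k+2)$, and we know no example that exceeds the first value.

Finally, adding the odd-cut constraints removes every tight odd cut. One may ask which obstructions decide whether that stronger relaxation is nearly exact.
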